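# What equiconfounding identifies in linear models with non-overlapping confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences assumes that a hidden confounder affects two variables equally. We ask what such "equiconfounding" assumptions identify when they are placed anywhere in a causal diagram. We consider acyclic linear Gaussian models with independent hidden confounders, at most one per observed variable, and arbitrary known nonzero ratios among the effects of these confounders. For each direct effect, we give a necessary and sufficient matching criterion for generic identification up to finitely many values. We also give a formula for the number of complex values, and a polynomial-time test for the existence of a rational identification formula. When each equiconfounded group consists of consecutive children of one confounder in a given topological order, the same test decides identification almost everywhere. Without this restriction, deciding identification almost everywhere is coNP-hard, even with one confounder and plain equalities.

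## 1 Introduction

A researcher who cannot measure a confounder may still know that it acts equally on several variables, such as repeated measurements of an outcome. Chalak (2013) calls this *equiconfounding*. He shows that it determines causal effects in some small structures and narrows them to two values in others. Zhang, Cinelli, Chen and Pearl (2021) place the point-identified cases in a general framework. They match linear equations read from the graph to the edges entering a variable, and use equality constraints to supply the equations that are missing.

Their criterion is sufficient, so its failure leaves several possibilities open. The effect may be identified by nonlinear equations, restricted to a finite set, or free to vary continuously. Given an arbitrary diagram and an arbitrary pattern of equiconfounding, how many values can a causal effect take?

We study this question for linear models whose hidden confounders are independent and have no common children. The main observation is that, in suitable coordinates, every identifying equation has at most two terms, and the coefficients of these equations vary freely. Equiconfounding preserves both properties. This leads to four results for direct effects.

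1. Matching equations to monomials gives a complete criterion for finite identifiability (Theorem 1).
2. The generic number of complex values is a mixed volume times a lattice index. Whether it equals one can be decided in polynomial time (Theorem 2).
3. If each equiconfounded group consists of consecutive children of one confounder, an effect is identified almost everywhere exactly when that number is one (Theorem 3).
4. For general groups, deciding identification almost everywhere is coNP-hard (Theorem 4).

Proofs are in the appendix.

## 2 Preliminaries

**Linear Models with Hidden Confounders.** Let $G$ be a DAG on observed nodes $1,\dots,n$, numbered in a topological order. Each node in a set $W$ has exactly one hidden parent, and the other nodes have none. We write $j\sim k$ when $j,k\in W$ have the same hidden parent. The model is

$$X_k=\sum_{i\to k}\lambda_{ik}X_i+\ell_kU_{(k)}+e_k,$$

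where $U_{(k)}$ is the hidden parent of $k$, and the middle term is absent for $k\notin W$. The distinct hidden variables are standard normal, $e_k$ is centered normal with variance $d_k>0$, and all are independent. We call $\ell_k$ a *loading*. Observed variables are not standardized, and $\Sigma$ is their covariance matrix. *Generic* means outside a proper algebraic subset.

**Sequential Regressions.** Regress $X_k$ on $X_1,\dots,X_{k-1}$. Let $\beta_{ik}$ be the coefficient of $X_i$, and $s_k$ the residual variance. The pair $(\beta,s)$ and the matrix $\Sigma$ are rational functions of each other.

**Monomials.** Monomials may have negative exponents, so they form a group under multiplication. *Rank* and *independence* refer to their exponent vectors. A set of monomials *spans* $\mu$ if some positive power of $\mu$ lies in the group that the set generates.

**Mixed Volumes.** We normalize the mixed volume $\mathrm{MV}$ of $q$ lattice polytopes in $\mathbb R^q$ so that $q$ copies of the standard simplex give 1. For $q=0$ it is 1. By the theorem of Bernstein (1975), $q$ Laurent polynomials with prescribed monomials and generic coefficients have exactly $\mathrm{MV}(P_1,\dots,P_q)$ common zeros in $(\mathbb C^*)^q$. Here $P_t$ is the convex hull of the exponents of the $t$th polynomial.

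## 3 Motivating Examples and Related Work

### 3.1 Difference-in-Differences

Let nodes 1, 2 and 3 be the treatment group, the earlier outcome and the later outcome. They share a confounder, the only observed edge is $1\to3$, and $\ell_2=\ell_3$. Then $\lambda_{13}=(\Sigma_{13}-\Sigma_{12})/\Sigma_{11}$ (Kim and Steiner, 2019). If we add the edge $2\to3$, this formula fails. A complete criterion should tell us whether another can replace it.

### 3.2 Outcomes That Affect One Another

Now let all variables be equiconfounded. We will see that the chain $1\to2\to3$ leaves two values for $\lambda_{12}$, while the chain $1\to2\to3\to4$ is identified. Other diagrams on $n$ nodes admit exactly $2^{n-2}$ real values of one effect. The two-point sets of Chalak (2013) are thus the smallest instances of a more general phenomenon.

### 3.3 General Identification Methods

For one confounder with free loadings, Stanghellini and Wermuth (2005) give sufficient conditions for identification. Leung et al. (2016) give separate necessary and sufficient conditions for finite identifiability. Barber et al. (2022) and Hochsprung et al. (2026) give sufficient criteria that allow overlapping confounders. These criteria do not use equalities among loadings. Boege et al. (2024) study equal parameters without hidden variables.

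Computer algebra is complete but expensive (García-Puente et al., 2010). Hollering et al. (2026) find formulas of bounded degree in quasi-polynomial time. For mixed graphs, Dörfler et al. (2024) decide generic identifiability in polynomial space and prove hardness when a particular $\Sigma$ is part of the input. The input to our hardness result is only the diagram and the constraints.

## 4 Problem Setup

**Definition 1** (Equiconfounding Constraints). *A set of equiconfounding constraints $C$ is a partition of $W$ into classes, together with known nonzero real constants $c_k$. It requires $\ell_k=c_k\ell_Q$ for each node $k$ in a class $Q$, where $\ell_Q$ is a free parameter.*

These are the external equality constraints of Zhang et al. (2021), applied to loadings. A class may be a singleton, and it may contain children of different confounders.

**Definition 2** (Identifiability and Degree). *A direct effect is $C$-identifiable if, for almost every parameter vector satisfying $C$, all such vectors with the same $\Sigma$ give the effect the same value. Its* degree *is the number of values it takes on the complex parameter vectors that satisfy $C$ and have the same $\Sigma$ as a generic one.*

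The degree of $\lambda_{ik}$ equals the field degree $[\mathbb C(\Sigma,\lambda_{ik}):\mathbb C(\Sigma)]$, so it can be computed on any dense Zariski-open set of parameters. It is 1 exactly when $\lambda_{ik}$ is a rational function of $\Sigma$, and then $\lambda_{ik}$ is $C$-identifiable.

## 5 Graph-Induced Two-Term Constraints

We first compute the bias of the sequential regressions. For $k\in W$ and $i<k$, define

$$u_k=\Big(1+\sum_{j<k,\;j\sim k}\frac{\ell_j^2}{d_j}\Big)^{-1},\qquad w_{ik}=\mathbf 1[i\sim k]\frac{\ell_i}{d_i}-\sum_{i\to j,\;j<k,\;j\sim k}\lambda_{ij}\frac{\ell_j}{d_j}.$$

Standard Gaussian updating gives

$$s_k=d_k+\ell_k^2u_k,\qquad \beta_{ik}=\lambda_{ik}+\ell_ku_kw_{ik},\qquad u_k=\prod_{j<k,\;j\sim k}\frac{d_j}{s_j},\tag{1}$$

where $\lambda_{ik}=0$ for a missing edge.

Call the pair $(i,k)$ *biased* if $i\sim k$, or if $i$ has a child $j<k$ with $j\sim k$. Every unbiased edge, including every edge into a node outside $W$, satisfies $\lambda_{ik}=\beta_{ik}$ and has degree 1.

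For each edge $i\to k$ with $k\in W$, we replace the parameter $\lambda_{ik}$ by

$$z_{ik}=w_{ik}-\lambda_{ik}\ell_k/d_k .$$

This turns $w_{ik}$ into a monomial for every biased pair. It equals $z_{ij}$, where $j$ is the last child of $i$ with $j<k$ and $j\sim k$. If there is no such child, it equals $\ell_i/d_i$. Moreover, for an edge,

$$\beta_{ik}=(s_kw_{ik}-d_kz_{ik})/\ell_k.\tag{2}$$

Now compare the true model with an alternative. Let $x=(\hat\ell_Q,\hat d_k,\hat z_{ik})$ list the ratios of the alternative parameters to the true ones. The constraints say only that $\hat\ell_k=\hat\ell_Q$ for $k\in Q$. Put $\hat u_k=\prod_{j<k,\,j\sim k}\hat d_j$, and let $\hat w_{ik}$ be $\hat z_{ij}$ or $\hat\ell_i/\hat d_i$, as above.

**Definition 3** (Ratio System). *The ratio system of $(G,C)$ has the following equations, for $k\in W$ and $i<k$.*

| Equation | Terms |
|---|---|
| node $k$ | $\hat d_k$ and $\hat\ell_k^2\hat u_k$ |
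| biased edge $i\to k$ | $\hat w_{ik}/\hat\ell_k$ and $\hat d_k\hat z_{ik}/\hat\ell_k$ |
| unbiased edge $i\to k$ | $\hat d_k\hat z_{ik}/\hat\ell_k$ |
| biased pair $(i,k)$ with no edge | $\hat\ell_k\hat u_k\hat w_{ik}$ |

*An equation with one term $a$ reads $a=1$. An equation $t$ with two terms $a,b$ reads $\tau_ta+(1-\tau_t)b=1$, with weights*

$$\tau_k=\frac{d_k}{s_k},\qquad \tau_{ik}=\frac{s_kw_{ik}}{s_kw_{ik}-d_kz_{ik}}.$$

*The* bias monomial *of a biased pair is $\mu_{ik}=\hat\ell_k\hat u_k\hat w_{ik}$.*

**Lemma 1.** *For generic true parameters, the solutions of the ratio system with nonzero coordinates correspond to the complex models that satisfy $C$, have the same $\Sigma$, and have nonzero $\ell,d,z$. At a solution $x$, a biased edge has coefficient*

$$\lambda'_{ik}=\beta_{ik}-(\beta_{ik}-\lambda_{ik})\,\mu_{ik}(x).$$

*The class loadings and the weights are birational coordinates for $(\ell_Q,d_k,z_{ik})$. Up to null sets, real models with positive variances correspond to arbitrary real class loadings, arbitrary real edge weights, and node weights in $(0,1)$.*

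The last part matters because equality constraints confine the parameters to a null set, where generic conclusions about the unconstrained model need not hold. The weights remain free on that set.

## 6 Matching Equations to Monomials

Let $J$ be the set of equations. For $S\subseteq J$, let $L_S$ be the group generated by their terms, and put

$$\delta(S)=\operatorname{rank}L_S-|S|.$$

This counts the unknowns of $S$ minus its equations.

**Definition 4** (Matchings and Tight Sets). *A* matching *selects at most one term from each equation, so that the selected monomials are independent. A set $S\subseteq J$, possibly empty, is* tight *if it minimizes $\delta$.*

**Theorem 1.** *For a biased edge $i\to k$, the following are equivalent:*

1. *$\lambda_{ik}$ has finite degree;*
2. *the terms of some tight set span $\mu_{ik}$;*
3. *adding the equation $\mu_{ik}=1$ does not increase the maximum size of a matching.*

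*If they fail, then for almost every real model the values of $\lambda_{ik}$ compatible with $\Sigma$ and $C$ contain an interval.*

In words, an effect is finitely identified exactly when revealing its bias would not allow one more equation to be matched.

To count the values, we use the smallest tight set $S_0$, which is the overdetermined part of the system. When the conditions of Theorem 1 hold, there is also a smallest tight set $S$ spanning $\mu_{ik}$. The group

$$\Gamma=\langle L_S,\mu_{ik}\rangle/L_{S_0}$$

has rank $q=|S\setminus S_0|$. Let $\Gamma_{\rm tor}$ be its torsion subgroup. For $t\in S\setminus S_0$, let $P_t$ be the convex hull of the origin and the images of the terms of $t$ in $\Gamma/\Gamma_{\rm tor}\cong\mathbb Z^q$. Each $P_t$ is a segment or a triangle.

**Theorem 2.** *If a biased edge has finite degree, then*

$$\deg\lambda_{ik}=|\Gamma_{\rm tor}|\cdot\mathrm{MV}(P_t: t\in S\setminus S_0).$$

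*Given the diagram and the classes, one can decide in deterministic polynomial time whether the degree of a direct effect is 1, finite and greater than 1, or infinite.*

The constants $c_k$ appear nowhere in these criteria. In a sensitivity analysis that varies the assumed ratio of two loadings, the degree is therefore the same at every nonzero ratio.

## 7 Identification over the Real Numbers

A complex solution need not be a statistical model, so an effect of degree greater than 1 might still be $C$-identifiable. This does happen.

Take seven nodes with one common confounder, and all edges except $1\to2$, $3\to4$ and $6\to7$. Impose $\ell_1=\ell_2=\ell_6$ and $\ell_3=\ell_4=\ell_7$. The first two missing edges, with the node equations, force $\hat\ell_1^2=\hat\ell_3^2=1$ and $\hat d_1=\dots=\hat d_4=1$. The third gives $\hat\ell_1\hat\ell_3\hat d_5=1$. Hence $\mu_{23}=\hat\ell_1\hat\ell_3=\pm1$, and both signs extend to complex solutions. But the negative sign makes the variance $d'_5$ negative. So $\lambda_{23}$ is $C$-identifiable and has no rational formula.

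The classes in this example skip over other nodes. The next theorem shows that this is needed for such an example with one confounder.

**Definition 5** (Contiguous Constraints). *$C$ is* contiguous *if each class consists of children of one confounder that are consecutive among its children in the given topological order.*

All the examples of Section 3 are contiguous.

**Theorem 3.** *If $C$ is contiguous, a direct effect is $C$-identifiable if and only if it has degree 1. Its $C$-identifiability can therefore be decided in polynomial time.*

Unless P = NP, no efficient complete criterion covers all equiconfounding constraints.

**Theorem 4.** *Deciding whether a given direct effect is $C$-identifiable is coNP-hard. This holds even when one confounder affects every node, all $c_k$ equal 1, and the only missing edges join disjoint pairs of consecutive nodes.*

The difficulty comes from the positivity of variances. It places node weights in $(0,1)$, so the two terms of a node equation either both equal 1 or lie on opposite sides of 1. Equalities between distant loadings can combine these sign conditions into an instance of maximum cut.

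## 8 Case Studies

### 8.1 Difference-in-Differences

In Section 3.1, write $a=\hat\ell_1$ and $b=\hat\ell_2=\hat\ell_3$. The missing edges have terms $ab$ and $b^2\hat d_1$. Node 2 has terms $\hat d_2$ and $b^2\hat d_1$. All six equations of the system can be matched, so these three, which have rank three, form a tight set. They generate $\mu_{13}=ab\hat d_2$ and have mixed volume 1. The effect has degree 1, as expected.

Now add $2\to3$. There are still six equations. Select $ab$ from the missing edge, select $\hat d_1$, $b^2\hat d_1$ and $\hat d_3$ from the nodes, and select the terms containing $\hat z_{13}$ and $\hat z_{23}$ from the edges. Together with $\mu_{13}$, these are seven independent monomials. By Theorem 1, a whole interval of effects fits the data.

### 8.2 Autoregressive Outcomes

Consider the equiconfounded chain $1\to2\to3\to4$, with unrelated edge coefficients. Put $g_k=\hat\ell^2\hat u_k$ and $\zeta_{ik}=\hat z_{ik}/\hat\ell$. The missing edges give

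$$g_3\zeta_{12}=g_4\zeta_{12}=g_4\zeta_{23}=1.$$

Thus $\hat d_3=g_4/g_3=1$, and node 3 gives $g_3=1$. It follows that $\zeta_{12}=\zeta_{23}=1$. The edges $2\to3$ and $1\to2$ then give $\hat d_2=1$ and $\hat d_1=1$. Every bias monomial $\mu_{k,k+1}=g_k$ equals 1, so all effects have degree 1.

With only three nodes, the smallest tight set spanning $\mu_{12}=g_1$ consists of node 1, the edge $1\to2$ and the missing edge $(1,3)$. It reduces to

$$\tau_1\hat d_1+(1-\tau_1)g_1=1,\qquad \tau_{12}g_1+1-\tau_{12}=g_1\hat d_1 .$$

There are two solutions. By Theorem 3, $\lambda_{12}$ is not $C$-identifiable.

### 8.3 Exponentially Many Real Answers

Let all $n\ge3$ loadings on one confounder equal $\ell$, and omit only the edge $n-1\to n$. By (1), the quantities $\gamma_k=\ell^2u_k$ follow a logistic map,

$$\gamma_{k+1}=\gamma_k(1-\gamma_k/s_k).$$

The missing edge reveals $\gamma_{n-1}=s_{n-1}\beta_{n-1,n}$. Each backward orbit from this value gives a model with the same $\Sigma$, with $d_k=s_k-\gamma_k$ and $\lambda_{12}=\beta_{12}-\gamma_1/s_1$.

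Suppose $s_{k+1}<s_k/4$ for $k\le n-2$. Then every value in $(0,s_{k+1})$ has two preimages in $(0,s_k)$. On this nonempty open set of models, $\lambda_{12}$ has exactly $2^{n-2}$ values, all attained by real models with positive variances.

## 9 Conclusion

For independent confounders without common children, we determined the degree of every direct effect under arbitrary equiconfounding constraints. Finite and rational identifiability can be decided efficiently. Identification almost everywhere can be decided efficiently for contiguous constraints, and is coNP-hard in general.

Our test decides whether a rational formula exists but does not write it down. Overlapping confounders, and equalities involving edges between observed variables, are not covered.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $\epsilon_j=X_j-\sum_{i\to j}\lambda_{ij}X_i$. Conditioning on $X_1,\dots,X_{k-1}$ is the same as conditioning on $\epsilon_1,\dots,\epsilon_{k-1}$. Only the $\epsilon_j$ with $j\sim k$ carry information about $U_{(k)}$. Its conditional variance is therefore $u_k$, and its conditional mean is

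$$u_k\sum_{j<k,\;j\sim k}(\ell_j/d_j)\epsilon_j=u_k\sum_{i<k}w_{ik}X_i.$$

This gives the first two formulas of (1). The third follows from $(u_j^{-1}+\ell_j^2/d_j)^{-1}=u_jd_j/s_j$. Substituting $\lambda_{ik}=(w_{ik}-z_{ik})d_k/\ell_k$ gives (2). These are rational identities, so they also hold for complex parameters. For nonzero $\ell$ and $d$, the change from $\lambda$ to $z$ is triangular and invertible.

Compare two models by induction on $k$, assuming that their earlier regressions agree. If $k\notin W$, the $k$th regressions agree exactly when the parameters of that equation agree. If $k\in W$, then $u'_k=u_k\hat u_k$ by (1). Dividing $s'_k=s_k$ by $s_k$ gives the node equation. Given that equation, dividing $\beta'_{ik}=\beta_{ik}$ by $\beta_{ik}$ gives the equation of $(i,k)$, using (2) for edges and (1) for missing edges. An unbiased missing edge imposes nothing. The formula for $\lambda'_{ik}$ follows from (1).

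Finally, the parameters are recovered recursively from the loadings and weights by

$$d_k=\ell_k^2u_k\frac{\tau_k}{1-\tau_k},\qquad z_{ik}=\frac{s_kw_{ik}}{d_k}\cdot\frac{\tau_{ik}-1}{\tau_{ik}}.$$

For real nonzero loadings, all $d_k$ are positive exactly when all $\tau_k$ lie in $(0,1)$. ∎

### A.2 Tight Sets

Let $T$ be the complex torus of vectors $x$ with nonzero coordinates. By Lemma 1, the degree of a biased edge is the number of values of its bias monomial $\mu$ on the solutions in $T$, for generic weights. We separate off the overdetermined part, following the treatment of essential subfamilies of sparse systems by Sturmfels (1994) and Monin (2017).

The function $\delta$ is submodular, so tight sets are closed under union and intersection. For tight $R,R'$, equality in the submodular inequality shows that the span of $R\cap R'$ is the intersection of their spans. Hence $S_0$ exists, and so does $S$ whenever some tight set spans $\mu$.

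Rado's theorem (1942), in its deficiency form, says that the maximum size of a matching is $|J|+\min\delta$. We also apply it modulo a tight set $R$. Every $R'\subseteq J\setminus R$ satisfies $\operatorname{rank}L_{R\cup R'}-\operatorname{rank}L_R\ge|R'|$, which gives:

**(M)** *If $R$ is tight, all equations outside $R$ can be matched to terms that are independent modulo $L_R$.*

Call an equation *trivial at $x$* if all its terms equal 1 there.

**Lemma 2.** *In any finite system of one-term and two-term equations with generic weights, every equation of the smallest tight set $S_0$ is trivial at every solution.*

*Proof.* Restrict points to the torus $\mathrm{Hom}(L_{S_0},\mathbb C^*)$, and fix $R\subsetneq S_0$. The points at which the trivial equations of $S_0$ are exactly $R$ form a set of dimension at most

$$\operatorname{rank}L_{S_0}-\operatorname{rank}L_R<|S_0\setminus R|.$$

At such a point, each equation in $S_0\setminus R$ either cannot hold or determines its weight. The weights that admit such a solution therefore lie in a proper algebraic subset. ∎

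We will also use equations with free coefficients,

$$\sum_{a\text{ a term of }t}\alpha_{ta}\,a(x)=1.\tag{3}$$

**Lemma 3.** *Suppose one term can be chosen from each of some equations so that the chosen terms are independent on a subtorus. For generic $\alpha$, those equations (3) have a solution in any fixed coset of the subtorus.*

*Proof.* Fix $x_0$ in the coset. Give each chosen term $a$ the coefficient $1/a(x_0)$, and every other term the coefficient 0. Then $x_0$ is a solution with surjective Jacobian. By the implicit function theorem, all nearby coefficients admit solutions. The set of solvable coefficients is constructible, so it contains a dense Zariski-open set. ∎

### A.3 Proof of Theorem 1 and the Degree Formula

Write $*$ for the added equation $\mu=1$. Adding it lowers $\min\delta$ by one if some tight set spans $\mu$, and leaves it unchanged otherwise. By Rado's theorem, conditions 2 and 3 are equivalent.

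Let $H\subseteq T$ be the subgroup on which $L_{S_0}$ equals 1, and let $H^\circ$ be its identity component. By Lemma 2, the solutions are the points of $H$ that satisfy the equations outside $S_0$.

**Suppose no tight set spans $\mu$.** Then $S_0$ remains tight after adding $*$. By (M), the equations outside $S_0$ have matched terms that, together with $\mu$, are independent on $H^\circ$.

Put all weight on the matched terms. The differentials of these equations and of $\mu$ on $H^\circ$ are then independent at $x=1$. The same therefore holds for generic weights. For generic real weights, the implicit function theorem gives an arc of positive real solutions through $x=1$ along which $\mu$ varies. These solutions are models with positive variances. This gives the interval, and the degree is infinite.

**Suppose some tight set spans $\mu$.** We prove the degree formula, which also proves finiteness.

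*Step 1: passing to free coefficients.* By (M) and Lemma 3, the equations (3) for $t\notin S_0$ generically have a solution $h\in H^\circ$. For each $t$, the numbers $\tau_{ta}=\alpha_{ta}a(h)$ sum to 1, so they are weights. Hence the map $(h,\tau)\mapsto\alpha$ given by $\alpha_{ta}=\tau_{ta}/a(h)$ is dominant.

The solution sets for $\tau$ and for $\alpha$ differ by translation by $h$, which multiplies $\mu$ by a constant. It thus suffices to count the values of $\mu$ on the solutions of (3) in $H$, for generic $\alpha$.

*Step 2: solving the equations in $S$.* The restriction of a point of $H$ to $\langle L_S,\mu\rangle$ lies in $\mathrm{Hom}(\Gamma,\mathbb C^*)$. This group is a union of $|\Gamma_{\rm tor}|$ cosets of a $q$-dimensional torus. On each coset, after like terms are collected, the $q$ equations of $S\setminus S_0$ have Newton polytopes $P_t$ and coefficients that are generic up to scale. Bernstein's theorem gives $|\Gamma_{\rm tor}|\cdot\mathrm{MV}$ solutions $y$ in all.

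*Step 3: extending these solutions.* The points of $T$ above a given $y$ include a coset of the identity component of $\{L_S=1\}$. The coefficients of the equations outside $S$ are independent of those that determine the finitely many $y$. By (M) and Lemma 3, every $y$ extends to a full solution.

*Step 4: showing that $\mu$ separates them.* Let $\mathcal B$ be the set of weights on $S\setminus S_0$ that admit a solution $y\ne1$ in $\mathrm{Hom}(\Gamma,\mathbb C^*)$ with $\mu(y)=1$. By the minimality of $S$, the system $S\cup\{*\}$ is its own smallest tight set. Lemma 2 shows that $\mathcal B$ lies in a proper algebraic subset.

Suppose two distinct solutions $y,y'$ of (3) have the same value of $\mu$. Then the weights $\alpha_{ta}a(y)$ lie in $\mathcal B$, as witnessed by $y'/y$. These weights and $y$ determine the coefficients $\alpha$ on $S\setminus S_0$. Now $y$ ranges over a set of dimension $q$, and the coefficient space has exactly $q$ more dimensions than the weight space. So such coefficients are not generic. ∎

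### A.4 The Algorithm in Theorem 2

Smallest minimizers of submodular functions can be found in polynomial time (Grötschel et al., 1981). Applying this to $J$ and to $J\cup\{*\}$ decides finiteness and gives $S_0$ and $S$. Smith normal forms give $\Gamma_{\rm tor}$ and the $P_t$ in polynomial time (Kannan and Bachem, 1979).

It remains to test whether $\mathrm{MV}=1$. We use two facts from Esterov and Gusev (2015, Proposition 2 and Theorems 1–2). They also give a polynomial-time scheme for solving systems of mixed volume 1.

- If $j$ of the polytopes lie in a $j$-dimensional rational subspace, then $\mathrm{MV}$ is their mixed volume in that subspace times the mixed volume of the others in the quotient, with the induced lattices.
- Suppose $q$ polytopes span $\mathbb R^q$, and every nonempty proper subfamily of $j$ of them spans at least $j+1$ dimensions. Then $\mathrm{MV}=1$ exactly when all are translates of faces of one unimodular simplex.

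Since $S_0$ is tight, any $j$ of our polytopes span at least $j$ dimensions. A minimal nonempty subfamily with equality can be found by submodular minimization, forcing each member in turn. We split it off by the first fact and repeat. Computing each quotient from the original vectors keeps all numbers of polynomial size.

We are left with families as in the second fact. If $q=1$, we check that the segment has lattice length 1. If $q\ge2$, all the polytopes are triangles.

Suppose the simplex exists. The sides of the triangles form a connected graph on its $q+1$ vertices. The cycle matroid of this graph is the linear matroid of the side vectors, with parallel vectors identified.

This graph is a triangle or is 3-connected. Otherwise its vertex set is a union of proper subsets $V_1,V_2$ with $|V_1\cap V_2|\le2$ and no edge between their differences. Assign each triangle to a set containing it, so that $V_i$ receives $q_i\ge1$ triangles. Then $q_i+1\le|V_i|-1$ for $i=1,2$. Adding gives $q+2\le q+1$, a contradiction.

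A simple 3-connected graph, like a triangle, is determined with its edge labels by its cycle matroid (Whitney, 1933). One can find a graph with a given matroid, or learn that none exists, in polynomial time (Seymour, 1981). Having found the graph, assign each corner of each triangle to the vertex common to its two sides. The side vectors then prescribe the vertex positions up to translation. Accept exactly when all assignments are consistent and the positions form a unimodular simplex. ∎

### A.5 Proof of Theorem 3

Degree 1 implies $C$-identifiability. Suppose the degree exceeds 1. We construct an open set of real models, each of which has a real alternative with $\mu\ne1$.

*Step 1: reduction to finding one real point.* For generic weights, some complex solution has $\mu\neq1$. Classify such solutions by their set $R$ of trivial equations, and by the component $Y$ of the group $H_R=\{L_R=1\}$ that contains them. There are finitely many pairs $(R,Y)$, so one occurs for a Zariski-dense set of weights. Fix this pair.

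Then $R$ contains all one-term equations, and $\mu\not\equiv1$ on $Y$. Writing $a_t,b_t$ for the terms of $t$, the map

$$\Phi:Y\dashrightarrow\mathbb C^{J\setminus R},\qquad \tau_t=\frac{1-b_t}{a_t-b_t}$$

is dominant. In particular:

**(N)** *For $t\notin R$, none of $a_t$, $b_t$ and $a_t/b_t$ is identically 1 on $Y$.*

It suffices to find a real point of $Y$ with all $\hat d_k>0$, at which the two terms of each node outside $R$ lie on opposite sides of 1. Indeed, these conditions are open, and real neighborhoods in the coset $Y$ are Zariski dense. At some nearby real point, $\mu\ne1$ and $\Phi$ is defined and submersive. The weights in $R$ are unrestricted, so Lemma 1 then gives the required open set of models.

*Step 2: eliminating $\hat z$.* By contiguity, different confounders share no variables of the ratio system. Treat one confounder, and renumber its children $1,\dots,m$. Put

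$$g_k=\hat\ell_k^2\hat u_k,\qquad r_k=g_k/\hat d_k,\qquad \rho_k=\hat\ell_{k+1}\hat d_k/\hat\ell_k,\qquad \sigma_k=\hat\ell_k\hat\ell_{k+1}\hat u_k,$$

the last two for $k<m$. Then $r_k=\sigma_k/\rho_k$ and $g_{k+1}=\sigma_k\rho_k$.

The terms that contain a given variable $\hat w=\hat z_{ij}$ form the list

$$\hat w\hat d_j/\hat\ell_j,\quad \hat w\hat\ell_{j+1}\hat u_{j+1},\quad\dots,\quad \hat w\hat\ell_{k-1}\hat u_{k-1},\quad \hat w/\hat\ell_k,$$

where $k$ is the next child of $i$ among these nodes. If there is none, the list stops at index $m$ and has no final entry $\hat w/\hat\ell_k$. The remaining terms of pair equations form the same kind of list with $j=i$ and $\hat w=\hat\ell_i/\hat d_i$, whose first entry is 1.

The ratio of two consecutive entries is always some $\rho^{\pm1}$ or $\sigma^{\pm1}$. Interior entries belong to one-term equations, which lie in $R$. So the entries required to equal 1 are consecutive in the list. They impose conditions of the form $\rho_l=1$ or $\sigma_l=1$, and possibly express $\hat z_{ij}$ as a monomial in $\hat\ell,\hat d$.

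Thus each $\hat z$ is either free or determined, and affects neither components nor reality. The remaining conditions defining $H_R$ are:

- some equations $\rho_k=1$ or $\sigma_k=1$;
- $g_k=r_k=1$ for each node $k\in R$;
- $\sigma_k=g_k$ whenever $k$ and $k+1$ are in the same class.

Here we regard the $\hat\ell_k$ as separate variables, so the last condition imposes $C$. The monomials $\hat\ell_1$, $(\rho_k,\sigma_k)_{k<m}$ and $r_m$ are $2m$ in number and generate all $\hat\ell_k,\hat d_k$. They are therefore coordinates.

*Step 3: the components.* Call $k<m$ *active* if $k\notin R$ and $k,k+1$ are in the same class. Then $\sigma_k=g_k$ and $\rho_k=\hat d_k$, and by (N) neither is required to equal 1. So $\sigma_k$ is determined by earlier coordinates. The coordinate $\rho_k$ equals $1/\sigma_k$ if $k+1\in R$, and is free otherwise. Active indices thus create no components.

At any other index, a class condition can be rewritten as $\sigma_k=1$, because $g_k=1$ there. The pair $(\rho_k,\sigma_k)$ then ranges over a group defined by setting some of $\rho_k$, $\sigma_k$, $\sigma_k/\rho_k$ and $\sigma_k\rho_k$ to 1. This group is the whole two-dimensional torus, a connected curve, or a subgroup of $\{(1,1),(-1,-1)\}$. In the finite case $r_k=g_{k+1}=1$, so $k,k+1\in R$ by (N).

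The component $Y$ is specified by a point of each finite group, and by the sign of $\hat\ell_1$ if $1\in R$.

*Step 4: choosing the point.* We proceed from left to right, keeping $g_k>0$, and $g_k\ne1$ whenever $k\notin R$. Start with the prescribed $\hat\ell_1=\pm1$ if $1\in R$, and with $\hat\ell_1=2$ otherwise.

- At an active index, take $\rho_k=g_k^{-1}$ if $k+1\in R$, and $\rho_k=g_k^{-2}$ otherwise.
- At an index with a finite group, take the point prescribed by $Y$.
- At any other index, take a positive point of the group with $r_k=g_k^2$, and with $g_{k+1}\ne1$ if $k+1\notin R$.

The third choice is clearly possible on the whole torus. On a curve, (N) says that $r_k$ is nonconstant exactly when $k\notin R$, and that $g_{k+1}$ is nonconstant exactly when $k+1\notin R$. A nonconstant monomial maps the positive points of the curve bijectively onto $(0,\infty)$. So we can choose a positive point other than $(1,1)$ with $r_k=g_k^2$, and it has the required $g_{k+1}$.

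Finish with $r_m=g_m^2$. Every $\hat d_k=g_k/r_k$ is positive. For $k\notin R$ it equals $g_k^{-1}$ or $g_k^{-2}$, and so lies on the opposite side of 1 from $g_k$. ∎

### A.6 Proof of Theorem 4

We reduce from the NP-complete problem of deciding whether a simple graph with edge set $F$ has a cut of size at least $K$, where $1\le K\le|F|$ (Garey et al., 1976). The encoding of cuts by sign conditions follows the idea of Poljak and Rohn (1993) for interval matrices.

*Gadgets.* We describe a diagram by listing the classes of its nodes in order. Brackets mark two consecutive nodes with no edge between them, and all other edges are present. Each symbol $\bullet$ is a node in a class of its own.

A bracket at positions $k,k+1$ imposes $\hat\ell_k\hat\ell_{k+1}\hat u_k=1$. Whenever the bracket and node equations hold, (1) recursively determines edge coefficients that reproduce $\Sigma$. So, for nonzero true loadings, the alternative real models correspond to the real solutions of these equations with all $\hat d_k>0$.

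Every named class $a$ will occur in a bracket. Hence $\hat\ell_a\ne0$, and we may put $y_a=\log\hat\ell_a^2$. A pair $[a\,a]$ forces $\hat u=e^{-y_a}$ on entry. Its node equations then force $\hat d=1$ at both nodes, so $\hat u$ has the same value on exit.

The list begins with $[o\,o]$, which gives $y_o=0$. It continues with gadgets of three kinds.

| Gadget | Consequence |
|---|---|
| $\bullet\,[a\,a]\,[b\,c]$ | $y_b+y_c=2y_a$ |
| $\bullet\,[o\,o]\;b\;[c\,c]$ | $\tau e^{-y_c}+(1-\tau)e^{y_b}=1$, where $\tau$ is the weight of the unbracketed node $b$ |
| $\bullet\,[o\,o]\;b\;b$ | the edge between the last two nodes has bias monomial $e^{y_b}$ |

The first gadget can define a new class as the midpoint of two old ones, or as the reflection of one in another. With $y_o=0$, this provides halving, doubling, negation and addition.

*The instance.* Introduce base classes with variables $y_0$, $y_i$ for each vertex $i$, and $y_e$ for each edge $e=ij\in F$. Index the following pairs of linear forms in the same way:

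$$\begin{aligned}
\phi_0&=y_0, & \psi_0&=\tfrac12\Big((2K-1)y_0-\sum_e y_e\Big),\\
\phi_i&=y_i-y_0, & \psi_i&=\tfrac12(y_i+y_0),\\
\phi_e&=y_e-(y_i-y_j), & \psi_e&=\tfrac12(y_e+y_i-y_j).
\end{aligned}$$

Using polynomially many gadgets of the first kind, create classes whose variables are $-\phi_t$ and $\psi_t$. Using the second kind, impose

$$\tau_te^{\phi_t}+(1-\tau_t)e^{\psi_t}=1\quad\text{for every }t.\tag{4}$$

End with a gadget of the third kind whose last edge has bias monomial $e^{y_0}$. This edge is the target. Its bias is nonzero, so an alternative model changes its coefficient exactly when $y_0\ne0$.

*An alternative value gives a large cut.* Since $0<\tau_t<1$, equation (4) forces $\phi_t\psi_t<0$ or $\phi_t=\psi_t=0$. If $y_0\ne0$, it follows that

$$|y_i|\le|y_0|,\qquad |y_e|\le|y_i-y_j|,\qquad \sum_e y_e/y_0>2K-1.$$

Thus the convex function $\sum_{ij\in F}|v_i-v_j|$ exceeds $2K-1$ at the point $v_i=y_i/y_0$ of the cube $|v_i|\le1$. Its maximum on the cube is twice the maximum cut. So a cut of size at least $K$ exists. If there is no such cut, the target is therefore $C$-identifiable.

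*A large cut gives alternatives on an open set.* Suppose such a cut exists. Take $y_0=1$, and take distinct $y_i\in(-1,1)$ close to the signs of the cut. Take each $y_e$ positive and slightly below $|y_i-y_j|$. Then $\phi_t\psi_t<0$ for every $t$. On the open set $O$ where these strict inequalities hold, (4) determines weights in $(0,1)$ by

$$\frac{\tau_t}{1-\tau_t}=\frac{1-e^{\psi_t}}{e^{\phi_t}-1}.$$

Up to nonzero factors, the rows of the Jacobian of $y\mapsto\tau$ are

$$e^{\psi_t}(e^{\phi_t}-1)\,d\psi_t-e^{\phi_t}(e^{\psi_t}-1)\,d\phi_t.$$

Their determinant is an entire function of $y$. Evaluate it at $y=2\pi\sqrt{-1}\,m$, where $m_0=|F|+1$, $m_i=|F|$ and $m_e=1$. There $e^{\phi_t}=1$ and $e^{\psi_t}=-1$, so the rows are the independent forms $2\,d\phi_t$. The determinant is therefore not identically zero, and it is nonzero at some $y^*\in O$. Near the corresponding weights, (4) has a continuous solution $y(\tau)$ with $y_0\ne0$.

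It remains to satisfy the other node equations at $y^*$. Set $\hat\ell_a=e^{y_a/2}$ for every named class, and choose the remaining weights from left to right.

- The pairs $[a\,a]$, $[o\,o]$ and $[c\,c]$ displayed in the gadgets, and the opening pair, allow any weights.
- At a node of $[b\,c]$, or at either of the last two nodes, the equation gives $\hat d=(1-(1-\tau)\hat\ell^2\hat u)/\tau$. This is positive for $\tau$ close to 1.
- At a node $\bullet$, the following pair prescribes a positive value of $\hat d$. The equation gives $\hat\ell^2\hat u=(1-\tau\hat d)/(1-\tau)$. This is positive for $\tau$ close to 0, so $\hat\ell$ can be taken real.

All these conditions are strict, and they persist when the weights are perturbed and $y=y(\tau)$. Hence the target has a second value on an open set of models.

The target is thus $C$-identifiable if and only if the graph has no cut of size at least $K$. ∎
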